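\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Kone}{\mathcal{K}_1}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp Approximation Rates for Shallow ReLU$^k$ Neural Networks on Sobolev Spaces over H\"older Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega\subset\R^d$, $d\geq 2$, be a bounded domain whose boundary is H\"older continuous of order $\lambda$. We study how well shallow ReLU$^k$ networks of width $n$ approximate the unit ball of $W^s(L_q(\Omega))$ in $L_p(\Omega)$, for $2\leq p\leq q\leq\infty$ and $s\leq k+(d+1)/2$. Mao, Siegel and Xu obtained the rate $n^{-s/d}$ on a ball, and hence on Lipschitz domains, and left aside the question of what must be assumed about the domain. For every $\lambda$ we determine, up to logarithmic factors, the best rate that is valid on all such domains. When $p=q=2$ it is $n^{-\lambda s/(d-1+\lambda)}$, so no H\"older condition weaker than the Lipschitz condition gives $n^{-s/d}$. By contrast, Neumann eigenfunctions retain the rate $n^{-1/d}$ on $W^1(L_2(\Omega))$ for all $\lambda>1-1/d$. Our lower bound places no restriction on the weights, and is proved by constructing test functions whose Radon transforms have one-sided spectrum. We also find the critical smoothness for the embedding of $W^s(L_2(\Omega))$ into the ReLU$^k$ variation space.
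\end{abstract}

\section{Introduction}
Let $d\geq2$ and $k\geq0$ be integers, and let $\Omega\subset\R^d$ be a bounded domain. We study how the boundary of $\Omega$ affects the approximation of functions on $\Omega$ by the shallow networks
\begin{equation}
\Sigma_n^k:=\Big\{\sum_{i=1}^n c_i\sigma_k(\omega_i\cdot x-t_i):~c_i,t_i\in\R,~\omega_i\in\R^d\Big\},
\end{equation}
where $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ for $t\leq0$. Throughout, $s\geq1$ is an integer and Sobolev spaces carry the intrinsic norm $\|f\|_{W^s(L_q(\Omega))}=\sum_{|\beta|\leq s}\|\partial^\beta f\|_{L_q(\Omega)}$. The quantity of interest is
\begin{equation}\label{problem}
\mathcal{E}_n(\Omega):=\sup_{\|f\|_{W^s(L_q(\Omega))}\leq1}~\inf_{g\in\Sigma_n^k}\|f-g\|_{L_p(\Omega)}.
\end{equation}
Closely tied to it is the variation space $\Kone(\Omega)$. This is the Banach space whose unit ball is the closed symmetric convex hull in $L_2(\Omega)$ of the neurons $\sigma_k(\omega\cdot x-t)$ with $|\omega|=1$ and $|t|\leq R$. Different choices of $R\geq\sup_\Omega|x|$ give equivalent norms.

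We first recall what is known when $\Omega$ is the unit ball $\B$. Put $\alpha:=k+(d+1)/2$. The bound $\mathcal{E}_n(\B)\leq Cn^{-s/d}$ was proved by Petrushev \cite{petrushev} for $p=q=2$ and $s\leq\alpha$, and by Yang and Zhou \cite{yangzhou}, following Bach \cite{bach}, for $p=q=\infty$ and $s<\alpha$. Mao, Siegel and Xu \cite{msx} used the Radon transform to prove the embedding
\begin{equation}\label{msx-embedding}
W^\alpha(L_2(\B))\subset\Kone(\B).
\end{equation}
Together with Siegel's uniform approximation theorem \cite{siegel}, this gave them
\begin{equation}\label{msx-rate}
\mathcal{E}_n(\B)\leq Cn^{-s/d}\qquad\text{for } p\leq q,\quad q\geq2,\quad s\leq\alpha.
\end{equation}
VC-dimension and pseudo-dimension arguments show that, for all values of the parameters,
\begin{equation}\label{vc}
\mathcal{E}_n(\B)\geq c(n\log n)^{-s/d};
\end{equation}
see \cite[Section 1]{msx} and the references there. Later work has treated fixed inner weights \cite{lmx}, Radon-domain $L_p$ spaces \cite{hetian}, and embeddings of Besov spaces \cite{liwang}.

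By Sobolev extension, \eqref{msx-embedding} and \eqref{msx-rate} carry over to Lipschitz domains. The question of which hypotheses on the domain are really needed is raised, and explicitly set aside, in \cite{msx}. Upper bounds on interior subdomains of a general domain are given in \cite{lmx2}, and the effect of the boundary of a convex body on weighted variation spaces is analyzed in \cite{yangshi}. We are not aware of an earlier sharp result on \eqref{problem} for domains without the extension property.

Here we answer the question in the H\"older scale. Write $x=(x',x_d)$. For $0<\lambda\leq1$, we call $\Omega$ a $C^{0,\lambda}$ domain if near each boundary point it coincides, after a rotation, with a set
\begin{equation}\label{subgraph}
\Omega_0=\{x:~x_d<\varphi(x')\},\qquad |\varphi(x')-\varphi(y')|\leq H|x'-y'|^\lambda\quad(x',y'\in\R^{d-1}).
\end{equation}
On such domains, extension in general reduces the smoothness from $s$ to at most $\lambda s$ (see \cite{burenkov}). Extending $f$ and applying \eqref{msx-rate} therefore yields $n^{-\lambda s/d}$ at best, while the known lower bound remains \eqref{vc}. In general, neither exponent is the right one. The correct exponent is
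\begin{equation}\label{rho}
\rho:=\min\Big\{\frac sd,~\rho_2,~\rho_p\Big\},\qquad\text{where}\qquad \rho_r:=\frac{s+1/r-1/q}{m+2/r},\qquad m:=\frac{d-1}{\lambda}.
\end{equation}
Our main result is the following lower bound.

\begin{theorem}\label{lower}
Let $0<\lambda<1$. There is a bounded $C^{0,\lambda}$ domain $\Omega_\lambda\subset\R^d$ such that, for all $k\geq0$, $s\geq1$ and $2\leq p\leq q\leq\infty$,
\begin{equation}
\mathcal{E}_n(\Omega_\lambda)\geq cn^{-\rho}(\log n)^{-C},\qquad n\geq2.
\end{equation}
If $\rho<s/d$, then a single function $f\in W^s(L_q(\Omega_\lambda))$ has at least this error for every $n\geq 2$.
\end{theorem}

Here and below, $c$ and $C$ are positive constants which may depend on $d,k,s,p,q,\lambda$ and the domain. The second result shows that no $C^{0,\lambda}$ domain has a worse exponent than $\Omega_\lambda$.

\begin{theorem}\label{upper}
Let $\Omega$ be a bounded $C^{0,\lambda}$ domain with $0<\lambda\leq1$. If $2\leq p\leq q\leq\infty$ and $s\leq k+(d+1)/2$, then
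\begin{equation}
\mathcal{E}_n(\Omega)\leq Cn^{-\rho}(\log n)^{C},\qquad n\geq2.
\end{equation}
\end{theorem}

Solving the inequalities $\rho_2\geq s/d$ and $\rho_p\geq s/d$ tells us exactly how far the hypothesis on the domain in \eqref{msx-rate} can be relaxed. We record the case $p=q$.

\begin{corollary}\label{threshold}
Let $2\leq p=q\leq\infty$ and $s\leq k+(d+1)/2$. The rate $n^{-s/d}$ holds up to logarithmic factors on every bounded $C^{0,\lambda}$ domain if and only if
\begin{equation}
\frac{d-1}{\lambda}\leq d-1+\Big(1-\frac2p\Big)\min\Big\{1,\frac{d}{2s}\Big\}.
\end{equation}
In particular, for $p=q=2$ this happens only when $\lambda=1$.
\end{corollary}

Thus some roughness is tolerated whenever $p=q>2$, and none when $p=q=2$. Raising the degree $k$ does not help, since $\rho$ does not depend on $k$. The embedding \eqref{msx-embedding} has the following counterpart.

\begin{theorem}\label{embedding}
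Let $0<\lambda<1$ and $s_\lambda:=\frac12+\frac{2k+d}{2\lambda}$. If $s>s_\lambda$, then $W^s(L_2(\Omega))\subset\Kone(\Omega)$ for every bounded $C^{0,\lambda}$ domain $\Omega$. If $s<s_\lambda$, this inclusion fails for $\Omega=\Omega_\lambda$.
\end{theorem}

Note that $s_\lambda>\alpha$, and that $s_\lambda\to\alpha$ as $\lambda\to1$. Table \ref{table} compares these results with the Lipschitz case.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
 & exponent, $p=q=2$ & exponent, $p=q=\infty$ & critical $s$ for $\Kone$\\
\hline
Lipschitz \cite{petrushev,yangzhou,msx} & $\frac sd$ & $\frac sd$ & $\frac12+\frac{2k+d}{2}$\\
\hline
$C^{0,\lambda}$ (this work) & $\frac{\lambda s}{d-1+\lambda}$ & $\min\big\{\frac sd,\frac{\lambda s}{d-1},\frac{\lambda(s+1/2)}{d-1+\lambda}\big\}$ & $\frac12+\frac{2k+d}{2\lambda}$\\
\hline
\end{tabular}
\caption{Sharp approximation exponents for $s\leq k+(d+1)/2$, and the critical smoothness for the embedding $W^s(L_2(\Omega))\subset\Kone(\Omega)$, in the worst case over each class of domains.}
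\label{table}
\end{table}

The loss in Theorem \ref{lower} is not explained by the size of the Sobolev ball. Netrusov and Safarov \cite{ns} proved that the Neumann Laplacian obeys Weyl's law on every bounded $C^{0,\lambda}$ domain with $\lambda>1-1/d$. For such $\lambda$, the first $n$ eigenfunctions of $\Omega_\lambda$ approximate the unit ball of $W^1(L_2(\Omega_\lambda))$ with $L_2$ error $O(n^{-1/d})$. Hence shallow networks with freely chosen weights are worse by a power of $n$ than a linear method. For widths and entropy numbers of Sobolev embeddings on H\"older domains, see also \cite{vasileva}.

The reason for the loss is geometric. The boundary of $\Omega_\lambda$ carries fins of height $h$ and thickness $h^{1/\lambda}$, similar to the oscillating boundaries used as counterexamples in \cite{ns}. A Sobolev function can take independent values on about $h^{-m}$ of these fins and vanish in the body of the domain. A neuron which separates neighboring fins also crosses the body, and its contribution there has to be made small. We show that this multiplies the number of neurons required by about $h^{-2/p}$.

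The main difficulty is that a network may be very large outside $\Omega_\lambda$, including in the gaps between the fins. We must therefore build a test function which almost annihilates $n$ arbitrary neurons and is supported inside $\Omega_\lambda$. We do so by multiplying a Radon transform by a damping factor $e^{-U}$, where $U$ has one-sided spectrum. Such factors come from the theory of outer functions, and were used to build test functions in the proof of the Littlewood conjecture by McGehee, Pigno and Smith \cite{mps}. In our setting, the one-sided spectrum forces the correction to lie below the fins.

Section \ref{radon-section} collects the facts about the Radon transform that we need, along with an estimate which handles unbounded weights. Theorems \ref{lower}, \ref{upper} and \ref{embedding} are proved in Sections \ref{lower-section}, \ref{upper-section} and \ref{embedding-section}, respectively. Section \ref{conclusion-section} lists the questions which remain.

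\section{The Radon Transform}\label{radon-section}
We write $\langle f,g\rangle=\int fg$ and $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)dx$, and we call the support of $\hat f$ the spectrum of $f$. For $z=(\omega,t)\in S^{d-1}\times\R$, the Radon transform $\Rad\Psi(z)$ is the integral of $\Psi$ over the hyperplane $\omega\cdot x=t$. Its connection with shallow networks (see \cite{ongie,parhi,msx}) comes from the identity $\sigma_k^{(k+1)}=k!\,\delta_0$. For $\Psi\in C_c^\infty(\R^d)$, this gives
\begin{equation}\label{pairing}
\langle\sigma_k(\omega\cdot x-t),\partial_1^{k+1}\Psi\rangle=(-1)^{k+1}k!\,\omega_1^{k+1}\Rad\Psi(\omega,t).
\end{equation}

We will also use affine coordinates for hyperplanes. Write $x=(x_1,y)$ with $y=(x_2,\dots,x_d)$. If $\omega_1\neq0$, the hyperplane has an equation $x_1=a\cdot y+b$ with $a=(a_2,\dots,a_d)$, and
\begin{equation}\label{affine}
|\omega_1|\Rad\Psi(\omega,t)=X\Psi(a,b):=\int_{\R^{d-1}}\Psi(a\cdot y+b,y)dy=\frac1{2\pi}\iint\tilde\Psi(\tau,y)e^{i\tau(a\cdot y+b)}d\tau dy.
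\end{equation}
Here $\tilde\Psi$ is the Fourier transform of $\Psi$ in $x_1$ alone. Let $(\eta,\tau)$ be the variables dual to $(a,b)$, and substitute $\eta=\tau y$ in \eqref{affine}. We see that $X$ maps the functions $\Psi$ with $\tilde\Psi\in C_c^\infty(\{\tau>0\})$ bijectively onto the functions $G$ with $\hat G\in C_c^\infty(\{\tau>0\})$, and that $G=X\Psi$ satisfies
\begin{equation}\label{slice}
\hat G(\tau y,\tau)=(2\pi/\tau)^{d-1}\tilde\Psi(\tau,y).
\end{equation}
In particular, \emph{$\Psi(x_1,y)$ vanishes unless $y=\eta/\tau$ for some $(\eta,\tau)$ in the spectrum of $G$}. Plancherel's theorem and Fourier inversion, applied to \eqref{slice}, give
\begin{align}
\|G\|_{L_2}^2&=(2\pi)^{d-2}\iint\tau^{1-d}|\tilde\Psi(\tau,y)|^2d\tau dy,\label{plancherel}\\
\Psi(x_1,y)&=(2\pi i)^{1-d}\int_{\R^{d-1}}(\partial_b^{d-1}G)(a,x_1-a\cdot y)da.\label{inversion}
\end{align}

Our test functions will annihilate each neuron only approximately, and the outer weights of a network can be arbitrarily large. The next lemma shows that approximate annihilation is enough, provided it holds near each neuron.

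\begin{lemma}\label{weights}
Let $\Omega$ be a bounded domain and $K$ a compact subset of its convex hull. There are constants $A$ and $C$ with the following property. Let $g=c_0+\sum_{j=1}^nc_j\sigma_k(\omega_j\cdot x-t_j)$ with $z_j=(\omega_j,t_j)\in S^{d-1}\times\R$. Let $\Psi$ be smooth and supported in $K$, and let $0<r\leq1$. If $|\omega_1\Rad\Psi(z)|\leq\epsilon_0$ for all $z=(\omega,t)$ within distance $r$ of $\{z_1,\dots,z_n\}$, where $\omega_1$ is the first coordinate of $\omega$, then
\begin{equation}
|\langle g,\partial_1^{k+1}\Psi\rangle|\leq Cn^A\|g\|_{L_2(\Omega)}\big(r^{-A}\epsilon_0+r\|\Psi\|_{C^A}\big).
\end{equation}
\end{lemma}

\begin{proof}
We begin with an inequality for exponential sums. Let $V$ be the span of $n$ functions $\tau\mapsto e^{-ib_j\tau}$ with real $b_j$. Then
\begin{equation}\label{nikolskii}
|v(\tau)|^2\leq\frac nT\int_{\tau-T}^{\tau+T}|v|^2\qquad(v\in V,~\tau\in\R,~T>0).
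\end{equation}
This inequality and its proof are known; see \cite{be}. If $(v_j)$ is an orthonormal basis of $V$ in $L_2(0,T)$, then $\sum_j|v_j(\tau_0)|^2\leq n/T$ at some $\tau_0\in[0,T]$. The Cauchy--Schwarz inequality and the translation invariance of $V$ give \eqref{nikolskii}. Integrating \eqref{nikolskii} over $|\tau|\leq S$ with $T=4nS$, we obtain $\int_{|\tau|\leq S}|v|^2\leq\frac12\int_{|\tau|\leq5nS}|v|^2$. Hence
\begin{equation}\label{remez}
\int_{|\tau|\leq S}|v|^2\leq\int_{S\leq|\tau|\leq5nS}|v|^2.
\end{equation}

Now put $F(z)=\omega_1^{k+1}\Rad\Psi(z)$. By \eqref{pairing} we must bound $\sum_jc_jF(z_j)$. We use only the following properties of $F$. It satisfies $F(-z)=(-1)^{k+1}F(z)$ and $\|F\|_{C^A}\leq C\|\Psi\|_{C^A}$, it is at most $\epsilon_0$ in modulus within distance $r$ of the points $\pm z_j$, and it is supported on the compact set of hyperplanes which meet $K$.

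Since $\Omega$ is connected, each of these hyperplanes meets $\Omega$. We apply a fixed even partition of unity to $F$, and a similarity of $\R^d$ for each piece. This reduces us to the case where $[-3,3]^d\subset\Omega$ and $F$ is supported on hyperplanes $x_1=a\cdot y+b$ with $\sum_i|a_i|+|b|\leq1/2$.

We have $\sigma_k(-t)=(-1)^{k+1}\sigma_k(t)+(-t)^k$ for $t\neq0$. So reversing the orientation of a neuron costs only a polynomial of degree at most $k$, and does not change $c_jF(z_j)$. Modulo such polynomials, we may thus write each neuron whose hyperplane is not parallel to the $x_1$-axis as $\tilde c_j\sigma_k(x_1-a^j\cdot y-b_j)$. Absorbing a smooth normalizing factor into $F$, we must now bound $\sum_j\tilde c_jF(a^j,b_j)$.

Let $\epsilon=c/n$ with $c$ small. The $4\epsilon$-neighborhood of a hyperplane meets a unit cube in a set of measure at most $C\epsilon$. Hence there are $y_0\in[0,1]^{d-1}$, $T_-\in[-2,-1]$ and $T_+\in[1,2]$ such that both points $(T_\pm,y_0)$ are at distance at least $4\epsilon$ from all $n$ hyperplanes. Let $I$ index the hyperplanes which separate these two points. They include all those in the support of $F$. We translate $y_0$ to the origin, which is a bounded shear of $(a,b)$, and set $\mu=\sum_{j\in I}\tilde c_j\delta_{(a^j,b_j)}$. The sum to be estimated is $\int Fd\mu$.

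Choose $\zeta$ equal to $1$ on $[T_-,T_+]$ and supported in $[T_--\epsilon,T_++\epsilon]$, with $|\zeta^{(l)}|\leq C_ln^l$. For $|y|\leq\epsilon$, the segment $[T_--\epsilon,T_++\epsilon]\times\{y\}$ meets exactly the hyperplanes indexed by $I$, and it meets them where $\zeta=1$. Therefore
\[
\int g(x_1,y)\,\partial_1^{k+1}\big(\zeta(x_1)e^{-i\tau x_1}\big)dx_1=(-1)^{k+1}k!\,\hat\mu(\tau y,\tau).
\]
Squaring and integrating over $|y|\leq\epsilon$ gives
\[
\int_{|\eta|\leq\epsilon|\tau|}|\hat\mu(\eta,\tau)|^2d\eta\leq C(n+|\tau|)^{B-1}\|g\|_{L_2(\Omega)}^2,\qquad B:=2k+d+2.
\]
For $R\geq1$ and $|\eta|\leq R$, apply \eqref{remez} to $\hat\mu(\eta,\cdot)$ with $S=R/\epsilon$. The right-hand side of \eqref{remez} then involves only points with $|\eta|\leq\epsilon|\tau|$. Integrating in $\eta$, we obtain
\[
\int_{|(\eta,\tau)|\leq R}|\hat\mu|^2\leq C(n^2R)^B\|g\|^2_{L_2(\Omega)}.
\]
Summing over dyadic $R$ shows that $\mu$ is a linear functional on $W^B(L_2(\R^d))$ of norm at most $Cn^B\|g\|_{L_2(\Omega)}$.

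Finally, let $\varrho$ be an even mollifier of radius $cr$, and write
\[
\int Fd\mu=\int F\cdot(\mu*\varrho)+\int(F-F*\varrho)d\mu.
\]
The function $\mu*\varrho$ is bounded by $Cn^Br^{-B-d}\|g\|_{L_2(\Omega)}$, and $|F|\leq C\epsilon_0$ on its support. Also $\|F-F*\varrho\|_{W^B(L_2)}\leq Cr\|F\|_{C^{B+1}}$. Since $F$ is supported in a fixed bounded set, the lemma follows with $A=B+d$.
\end{proof}

\section{Approximation Lower Bounds on H\"older Domains}\label{lower-section}
In this section we construct $\Omega_\lambda$ and prove Theorem \ref{lower}. Fix $0<\lambda<1$. With each large integer $\nu$ we associate the parameters
\begin{equation}
h=2^{-\nu},\qquad\delta=h^{1/\lambda},\qquad\theta=\delta/h,\qquad L=\nu^4.
\end{equation}
We write $P\lessapprox Q$ if $P\leq C\nu^CQ$. A quantity is called \emph{negligible} if it is at most $C_Bh^B$ in modulus for every $B$. For example, $e^{-c\sqrt L}$ is negligible. These constants are always independent of $\nu$, and of the width $n$, the network $g$ and the vector $u$ which appear below. We take $\nu$ large without further comment; in particular $L\theta\leq1$.

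Choose disjoint open cubes $Q_\nu\subset(0,1)^{d-1}$ of side $\nu^{-2}$. In $Q_\nu$ we place $N=\lfloor(\nu^2L\delta)^{-1}\rfloor^{d-1}$ disjoint cubes $v_j+(0,L\delta)^{d-1}$, and we cut each of them into $L$ open slabs
\[
S_{j,l}=v_j+(l\delta,(l+1)\delta)\times(0,L\delta)^{d-2},\qquad 1\leq j\leq N,\quad0\leq l<L.
\]
Let $E\subset\R^{d-1}$ be the complement of the union of the slabs of all generations $\nu$. Define
\begin{equation}
\begin{split}
\varphi(x')&=\big(4\operatorname{dist}(x',E)\big)^\lambda+5d\min\{1,(|x'|_\infty-2)_+\},\\
\Omega_\lambda&=\{x\in(-5d,5d)^d:~x_d<\varphi(x')\}.
\end{split}
\end{equation}
This is a bounded $C^{0,\lambda}$ domain. It contains the lower half of the cube $(-5d,5d)^d$. The second term in $\varphi$ ensures that its convex hull is the whole cube, so Lemma \ref{weights} applies with $K=[-4d,4d]^d$.

The \emph{fins} $T_{j,l}=\{x'\in S_{j,l},~0<x_d<\varphi(x')\}$ are distinct components of $\Omega_\lambda\cap\{x_d>0\}$. Their height is at most $2h$, and it is at least $h$ above the points at distance at least $\delta/4$ from $\partial S_{j,l}$.

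Next we define the target functions. Let $\vartheta:\R\to[0,1]$ be smooth, with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. For $\varepsilon\in\{\pm1\}^N$ set
\begin{equation}\label{target}
f_\nu(x)=h^{s-1/q}\,\vartheta(8x_d/h)\sum_{j=1}^N\sum_{l=0}^{L-1}\varepsilon_j(-1)^l\mathbf{1}_{T_{j,l}}(x).
\end{equation}
This function is smooth in $\Omega_\lambda$, depends locally only on $x_d$, and vanishes outside a set of measure at most $2h$. Hence $\|f_\nu\|_{W^s(L_q(\Omega_\lambda))}\leq C$.

To define the test functions, fix a Gevrey bump function $\chi\geq0$ supported in $[1/4,3/4]$, with $\int\chi=1$ and $|\hat\chi(\xi)|\leq Ce^{-c\sqrt{|\xi|}}$. Put
\begin{equation}\label{comb}
\gamma(t)=2^{1-L}\sum_{l=0}^{L-1}(-1)^l\binom{L-1}{l}\chi(t-l),\qquad\text{so that}\qquad|\hat\gamma(\xi)|=|\sin(\xi/2)|^{L-1}|\hat\chi(\xi)|.
\end{equation}
The moments of $\gamma$ of order at most $k$ vanish, and $\|\gamma\|_{L_1}=1$. So $\gamma=\Gamma^{(k+1)}$ for a function $\Gamma$ supported in $(0,L)$ with $|\Gamma|\leq L^k$. Define
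\begin{equation}
\Psi_j(x)=\delta^{k+1}\,\Gamma\Big(\frac{x_1-v_{j,1}}{\delta}\Big)\chi\Big(\frac{x_d}{h}\Big)\prod_{i=2}^{d-1}\chi\Big(\frac{x_i-v_{j,i}}{L\delta}\Big),\qquad\psi_j=\partial_1^{k+1}\Psi_j.
\end{equation}
Then $\psi_j$ is supported in $\bigcup_lT_{j,l}$. With $V=L^{d-2}\delta^{d-1}h$ we have
\begin{equation}\label{basic}
\langle f_\nu,\psi_j\rangle=h^{s-1/q}V\varepsilon_j,\qquad\|\psi_j\|_{L_2}^2\leq CV,\qquad h\lessapprox NV\leq h,\qquad h^{-m}\lessapprox N\leq h^{-m}.
\end{equation}

The heart of the proof is the following proposition. It says that a suitable combination of the $\psi_j$ can be made almost orthogonal to a given network by a small correction supported below the fins.

\begin{proposition}\label{dual}
For each large $\nu$ there is an $\varepsilon\in\{\pm1\}^N$ with the following property. Let $n\leq L^{-6d-8}N/h$ and $g\in\Sigma_n^k$. Then there are $u\in\R^N$ and a smooth real function $\psi_*$ supported in $K\cap\{x_d\leq0\}$ such that
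\begin{equation}
|u|^2\leq N,\qquad u\cdot\varepsilon\geq N/2,\qquad\|\psi_*\|_{L_2}\lessapprox h\sqrt{n/N},
\end{equation}
and $\langle g,\sum_ju_j\psi_j+\psi_*\rangle$ is a negligible multiple of $\|g\|_{L_2(\Omega_\lambda)}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the Radon transform before correction.} Let $u\in\R^N$ with $|u|^2\leq N$, and put $\Psi_0=\sum_{j=1}^Nu_j\Psi_j$. The cutoff $\kappa(\xi)=\vartheta(2\xi)-\vartheta(\xi/L)$ equals $1$ on $[1,L]$ and is supported in $[1/2,2L]$. Define $\Psi_+$ and $G$ by
\[
\tilde\Psi_+(\tau,y)=\kappa(\delta\tau)\tilde\Psi_0(\tau,y),\qquad G=X\Psi_+.
\]
By \eqref{comb}, the integral of $|\hat\Gamma(\xi)|=|\xi|^{-k-1}|\hat\gamma(\xi)|$ over $\{|\xi|\leq1\}\cup\{|\xi|\geq L\}$ is negligible. Since $\Psi_0$ is real, it follows that
\begin{equation}\label{analytic}
\|\Psi_0-2\re\Psi_+\|_{L_\infty}\text{ is negligible.}
\end{equation}
By Plancherel's theorem and \eqref{basic},
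\begin{equation}\label{psi-plus}
\|\Psi_+\|_{L_2}\leq(2\delta)^{k+1}\Big\|\sum_ju_j\psi_j\Big\|_{L_2}\leq C\delta^{k+1}h^{1/2}.
\end{equation}
By \eqref{slice}, the spectrum of $G$ lies in the set where
\begin{equation}\label{spectrum}
\frac1{2\delta}\leq\tau\leq\frac{2L}{\delta},\qquad|\eta|_\infty\leq\tau,\qquad0\leq\eta_d\leq T:=\frac{2L}{\theta}.
\end{equation}

We claim that $G$ is concentrated on the box
\[
W=\{(a,b):~|a_i|\leq1\text{ for }2\leq i<d,~~|a_d|\leq L\theta,~~|b|\leq d\}.
\]
More precisely, for any fixed integers $B,l\geq0$,
\begin{equation}\label{decay}
(1+|a|)^B|\partial_b^lG(a,b)|\text{ is at most $h^{-C}$ everywhere, and is uniformly negligible outside $W$.}
\end{equation}
Indeed, \eqref{affine} gives
\[
G(a,b)=\frac{\delta^kV}{2\pi}\sum_ju_j\int\kappa(\xi)\hat\Gamma(\xi)\,\hat\chi\Big(-\frac{\xi a_d}{\theta}\Big)\Big(\prod_{r=2}^{d-1}\hat\chi(-L\xi a_r)\Big)e^{i\xi P_j/\delta}d\xi,
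\]
where $P_j=b-v_{j,1}+\sum_{r=2}^{d-1}a_rv_{j,r}$. Each derivative in $b$ inserts a factor $i\xi/\delta$, and the bound on $W$ is immediate. If $a$ violates one of the conditions defining $W$, then the factors $\hat\chi$ contribute at most $C\exp(-c\sqrt{L(1+|a|)})$. If $a$ satisfies these conditions and $|b|>d$, then $|P_j|\geq1$, and each $\xi$-derivative of the amplitude is bounded by a power of $L$. Repeated integration by parts then proves \eqref{decay}.

\medskip
\emph{Step 2: heavy columns, and the choice of $\varepsilon$ and $u$.} Tile the $(a,b)$-space by a fixed grid of cubes of side $\ell=L^4\delta$. A \emph{column} is a full line of grid cubes in the $a_d$-direction. At most $\delta^{1-d}$ columns meet $W$. Call a cube \emph{occupied} if it meets $W$ and lies within distance $\ell$ of the affine coordinates of one of the hyperplanes of $g$. There are at most $Cn$ occupied cubes. Call a column \emph{heavy} if it contains more than
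\[
J:=L^{6d+1}n/N
\]
occupied cubes, and \emph{light} otherwise. There are at most $CNL^{-6d-1}$ heavy columns, and the hypothesis on $n$ says that $Jh\leq L^{-7}$.

Fix in advance a point of $W$ in each column which meets $W$. For each heavy column, we require that all derivatives of $G$ of order less than $L^6$ vanish at its marked point $z_0$. This imposes at most $2L^{6d}$ real linear conditions on $u$ per column.

Let $z\in W$ lie in the same column as $z_0$. By \eqref{spectrum}, the function $t\mapsto G(z_0+t(z-z_0))$ has spectrum in $[-CL^5,CL^5]$. Bernstein's inequality and Taylor's formula give
\[
|G(z)|\leq\frac{(CL^5)^{L^6}}{(L^6)!}\|G\|_{L_\infty}.
\]
Together with \eqref{decay}, this shows that under these conditions $G$ is negligible on all heavy columns.

The conditions define a subspace $Y\subset\R^N$ of codimension at most $CN/L$, which depends only on the set of heavy columns. As $n$ and $g$ vary, the number of subspaces which arise is at most $(1+\delta^{1-d})^{CN/L}\leq e^{C\nu N/L}$. Let $\varepsilon$ be uniformly distributed on $\{\pm1\}^N$, and let $\Pi_Y$ denote the orthogonal projection onto $Y$. Hoeffding's inequality, applied on a $1/2$-net of the unit sphere of $Y^\perp$, gives
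\[
\mathbb{P}\big(|\varepsilon-\Pi_Y\varepsilon|^2>N/2\big)\leq5^{CN/L}e^{-N/16}.
\]
Since $\nu/L\to0$, some $\varepsilon$ satisfies $|\Pi_Y\varepsilon|^2\geq N/2$ for all of these subspaces at once. We fix this $\varepsilon$. Given $g$, we take $u=\Pi_Y\varepsilon$. Then $N/2\leq u\cdot\varepsilon=|u|^2\leq N$.

\medskip
\emph{Step 3: a damping factor for the light columns.} Fix $\phi\geq0$ with $\hat\phi\in C_c^\infty((-1,1)^d)$ and $\phi\geq1$ on $[-1/2,1/2]^d$. Put
\[
U_0(z)=L\sum_Q\phi\big((z-z_Q)/\ell\big),
\]
where $Q$ runs over the occupied cubes in light columns and $z_Q$ is the center of $Q$. Then $U_0\geq L$ on these cubes. The rapid decay of $\phi$ gives
\begin{equation}\label{u0}
0\leq U_0\leq CL,\qquad\int U_0\,da_d\leq CLJ\ell\quad\text{on every line in the $a_d$-direction}.
\end{equation}
Define $U$ by $\hat U(\eta,\tau)=2\vartheta(-\eta_d/T)\hat U_0(\eta,\tau)$.

The difference $U_0-\re U$ is obtained from $U_0$ by the multiplier $1-\vartheta(|\eta_d|/T)$. This is a convolution in $a_d$ with a kernel bounded by $CT$, so
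\begin{equation}\label{real-part}
|U_0-\re U|\leq CTLJ\ell\leq CL^6Jh\leq1.
\end{equation}
On the spectrum of $U_0$ we have $|\eta_d|\leq1/\ell\leq2^\nu T$. There, $\vartheta(-\eta_d/T)$ is a telescoping sum of $\nu$ dilates of the test function $\vartheta(-t)-\vartheta(-t/2)$. The corresponding kernels all have the same $L_1$ norm, and hence $|U|\leq C\nu L\leq L^2$.

Now set
\[
D=\sum_{j=0}^{L^3}\frac{(-U)^j}{j!},\qquad\text{so that}\qquad|D-e^{-U}|\leq\sum_{j>L^3}\Big(\frac{eL^2}{j}\Big)^j\leq e^{-L}.
\]
By \eqref{real-part}, $|e^{-U}|\leq e^{1-U_0}$. Thus $|D|\leq C$ everywhere, and $D$ is negligible on the occupied cubes of the light columns. Moreover $|D-1|\leq C|U|$: this follows from the series when $|U|\leq1$, and from $|D|\leq C$ otherwise. By Plancherel's theorem in $a_d$ and \eqref{u0},
\begin{equation}\label{d-l2}
\int|D-1|^2da_d\leq C\int U_0^2\,da_d\leq CL^2J\ell\quad\text{on every line in the $a_d$-direction}.
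\end{equation}
Finally, $D-1$ is a combination of $U,U^2,\dots,U^{L^3}$. Its Fourier transform is therefore smooth and supported where
\begin{equation}\label{d-spectrum}
|(\eta,\tau)|_\infty\leq\frac{L^3}{\ell}=\frac1{L\delta},\qquad\eta_d\leq-T.
\end{equation}

\medskip
\emph{Step 4: the correction.} Adding the sets \eqref{spectrum} and \eqref{d-spectrum}, we find that the spectrum of $G(D-1)$ lies where
\[
\frac1{4\delta}\leq\tau\leq\frac{3L}{\delta},\qquad|\eta|_\infty\leq2\tau,\qquad\eta_d\leq0.
\]
By \eqref{slice}, the function $\Psi_*:=X^{-1}(G(D-1))$ is supported in $\{|y|_\infty\leq2,~x_d\leq0\}$.

On each line in the $a_d$-direction, $G$ has spectrum in $[0,T]$, and so $\sup|G|^2\leq T\int|G|^2da_d$. With \eqref{d-l2} this gives
\[
\|G(D-1)\|_{L_2}^2\leq CTL^2J\ell\,\|G\|_{L_2}^2\lessapprox\frac{nh}{N}\|G\|_{L_2}^2.
\]
On both spectra $\tau$ is comparable to $1/\delta$ up to a factor $CL$. Hence \eqref{plancherel} and \eqref{psi-plus} imply
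\begin{equation}\label{psi-star}
\|\Psi_*\|_{L_2}\lessapprox\sqrt{nh/N}\,\|\Psi_+\|_{L_2}\lessapprox\delta^{k+1}h\sqrt{n/N}.
\end{equation}

It remains to truncate in $x_1$. Bernstein's inequality gives $|\partial_b^lD|\leq C\delta^{-l}$, so \eqref{decay} also holds for $G(D-1)$. By \eqref{inversion}, each derivative of $\Psi_*$ of fixed order is then bounded by $h^{-C}$. If $|x_1|\geq3d$ and $|y|_\infty\leq2$, then $(a,x_1-a\cdot y)\notin W$ for every $a$. So \eqref{inversion} also shows that $\Psi_*$ is uniformly negligible for $|x_1|\geq3d$.

Fix $\zeta\in C_c^\infty(-4d,4d)$ equal to $1$ on $[-3d,3d]$, and put
\[
\Psi=\Psi_0+2\zeta(x_1)\re\Psi_*,\qquad\psi_*=\partial_1^{k+1}\big(2\zeta(x_1)\re\Psi_*\big).
\]
Then $\psi_*$ has the required support. The $x_1$-frequencies of $\Psi_*$ are at most $3L/\delta$, so \eqref{psi-star} gives $\|\psi_*\|_{L_2}\lessapprox h\sqrt{n/N}$.

\medskip
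\emph{Step 5: almost orthogonality.} By \eqref{analytic} and Step 4, the function $\Psi-2\re(\Psi_++\Psi_*)$ is uniformly negligible. It vanishes for $|y|_\infty>2$. Applying $X$, we see that $X\Psi-2\re(GD)$ is uniformly negligible.

The product $GD$ is negligible outside $W$ by Step 1, on the heavy columns by Step 2, and on the remaining occupied cubes by Step 3. Consider a hyperplane $(\omega,t)$ within distance $\delta$ of a hyperplane of $g$. If its affine coordinates lie in $W$, then $|\omega_1|\geq c$. Its affine coordinates are then within $C\delta\leq\ell$ of those of that hyperplane of $g$, so they lie in an occupied cube. In every case, therefore, \eqref{affine} shows that $\omega_1\Rad\Psi(\omega,t)$ is negligible.

We now apply Lemma \ref{weights} with $r=h^B$, where $B\geq1/\lambda$. Both $n$ and $\|\Psi\|_{C^A}$ are at most $h^{-C}$, with $C$ independent of $B$. Since $B$ is arbitrary, $\langle g,\partial_1^{k+1}\Psi\rangle$ is a negligible multiple of $\|g\|_{L_2(\Omega_\lambda)}$. As $\partial_1^{k+1}\Psi=\sum_ju_j\psi_j+\psi_*$, this completes the proof.
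\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Define $f_\nu$ by \eqref{target} with the signs from Proposition \ref{dual}, and let $f=\sum_{\nu\geq\nu_0}\nu^{-2}f_\nu$ for a large fixed $\nu_0$. Then $\|f\|_{W^s(L_q(\Omega_\lambda))}\leq C$.

Given $n\geq2$, let $\nu\geq\nu_0$ be the smallest integer for which
\[
n\leq L^{-6d-8}Nh^{-2/p}.
\]
By \eqref{basic}, we have $\nu\leq C\log n$ and $h^{-(m+2/p)}\lessapprox n$. Let $g\in\Sigma_n^k$. Since $0\in\Sigma_n^k$, we may assume that $\|f-g\|_{L_p(\Omega_\lambda)}\leq\|f\|_{L_p(\Omega_\lambda)}$, and then $\|g\|_{L_2(\Omega_\lambda)}\leq C$.

As $p\geq2$, Proposition \ref{dual} applies. It yields a function $\psi=\sum_ju_j\psi_j+\psi_*$ which vanishes almost everywhere outside $\Omega_\lambda$, and for which $\langle g,\psi\rangle$ is negligible. Now $f$ vanishes for $x_d\leq0$, and $\psi$ vanishes on the fins of the other generations. Thus \eqref{basic} gives
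\[
\langle f,\psi\rangle=\nu^{-2}h^{s-1/q}V\,u\cdot\varepsilon\gtrapprox h^{s+1-1/q}.
\]
The function $\sum_ju_j\psi_j$ has $L_2$ norm at most $Ch^{1/2}$, and its support has measure at most $2h$. For the conjugate exponent $p'\leq2$, H\"older's inequality gives
\[
\|\psi\|_{L_{p'}}\leq Ch^{1-1/p}+C\|\psi_*\|_{L_2}\lessapprox h^{1-1/p}+h\sqrt{n/N}\lessapprox h^{1-1/p}.
\]
It follows that
\[
\|f-g\|_{L_p(\Omega_\lambda)}\geq\frac{\langle f-g,\psi\rangle}{\|\psi\|_{L_{p'}}}\gtrapprox h^{s+1/p-1/q}\gtrapprox n^{-\rho_p}.
\]

The function $f$ does not depend on $p$, and the $L_p$ norm on $\Omega_\lambda$ dominates a multiple of the $L_2$ norm. So the same bound holds with $\rho_2$ in place of $\rho_p$. This proves the theorem when $\rho<s/d$. When $\rho=s/d$, we apply \eqref{vc} to a ball contained in $\Omega_\lambda$, and use a bounded extension operator from that ball to $\R^d$.
\end{proof}

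\section{Approximation Upper Bounds on H\"older Domains}\label{upper-section}
In this section we prove Theorem \ref{upper}. We will decompose a Sobolev function into pieces which may oscillate much faster along the boundary than across it. The Radon transform of such a piece is concentrated on a narrow band of directions
\[
\Theta=\{\omega\in S^{d-1}:~|\omega_d|\leq\theta\},\qquad0<\theta\leq1,
\]
and we place the neurons in this band. Note that $|\Theta|\leq C\theta$. The letters $h,\delta,\theta,\ell$ are now free parameters.

We start with a sampling lemma in the spirit of Maurey's method. Its proof uses a standard double symmetrization, as in \cite{rudelson}.

\begin{lemma}\label{sampling}
Let $Z=\Theta\times[-C_0,C_0]$, $G\in L_2(Z)$ and $r>0$. Let $w_z\in\Sigma^k_{C_1}$, $z=(\omega,t)\in Z$, be a measurable family such that, for $x\in\B$, we have $|w_z(x)|\leq C_1$, and $w_z(x)=0$ if $|\omega\cdot x-t|>C_1r$. Then for each $n\geq2$ there is a $g\in\Sigma^k_{C_1n}$ with
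\begin{equation}
\Big\|\int_ZG(z)w_z\,dz-g\Big\|_{L_\infty(\B)}\leq C\log n\,\Big(\frac{\theta r}{n}\Big)^{1/2}\Big(1+\frac1{nr}\Big)^{1/2}\|G\|_{L_2(Z)}.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\|G\|_{L_2}=1$. Draw $z_1,\dots,z_n$ independently with density $\varrho=\frac12(G^2+|Z|^{-1})$, and put $Y_j=G(z_j)w_{z_j}/(n\varrho(z_j))$. The mean of $\sum_jY_j$ is the integral to be approximated. Since $\varrho\geq|G||Z|^{-1/2}$ and $\varrho\geq G^2/2$, we have on $\B$
\[
|Y_j|\leq b:=C\sqrt\theta/n,\qquad\sum_j\E Y_j^2\leq v:=C\theta r/n.
\]

For a fixed sample, the hyperplanes of the $Y_j$ cut $\B$ into at most $Cn^d$ open cells. On each cell, all $Y_j$ and $Y_j^2$ are polynomials of degree at most $2k$. The supremum of such a polynomial over a cell is at most $C$ times its maximum over $C$ fixed points of that cell: take interpolation points which nearly maximize the Vandermonde determinant.

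Let $\varepsilon_j$ be independent random signs. The standard bound for the maximum of $Cn^d$ Rademacher sums now gives
\[
\E_\varepsilon\Big\|\sum_j\varepsilon_jY_j^i\Big\|_{L_\infty(\B)}\leq C\sqrt{\log n}\,\Big\|\sum_jY_j^{2i}\Big\|_{L_\infty(\B)}^{1/2},\qquad i=1,2.
\]
Put $S=\E\|\sum_jY_j^2\|_{L_\infty(\B)}$. Symmetrization and the case $i=2$ give $S\leq v+Cb\sqrt{S\log n}$, so that $S\leq2v+Cb^2\log n$. Symmetrization and the case $i=1$ then give
\[
\E\Big\|\sum_j(Y_j-\E Y_j)\Big\|_{L_\infty(\B)}\leq C\sqrt{S\log n}\leq C(\sqrt v+b)\log n.\qedhere
\]
\end{proof}

For $t>0$ put $\Phi(t)=\min\{t^{1/2},t^{\alpha/d}\}$. Since $\alpha/d>1/2$, the first term is the smaller one when $t\geq1$.

\begin{lemma}\label{band}
Let $\Lambda\geq1$, $1/\Lambda\leq\theta\leq1$ and $M=\theta\Lambda^d$. Let $u$ be real, with $\|u\|_{L_2(\R^d)}\leq1$ and spectrum in $\{\tau\omega:~\omega\in\Theta,~|\tau|\leq\Lambda\}$. Then $\|u\|_{\Kone(\B)}\leq C\theta^{1/2}\Lambda^\alpha$, and for each $n\geq2$ there is a $g\in\Sigma_{Cn}^k$ with
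\begin{equation}
\|u-g\|_{L_\infty(\B)}\leq C\log n\,(1+\Lambda/n)^{1/2}\,\Phi(M/n).
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{msx}, we combine the Radon inversion formula with Taylor's formula. Fourier inversion in polar coordinates gives
\[
u(x)=\int_\Theta F_\omega(\omega\cdot x)d\omega,\qquad F_\omega(t)=\frac1{2(2\pi)^d}\int_{-\Lambda}^\Lambda\hat u(\tau\omega)|\tau|^{d-1}e^{i\tau t}d\tau,
\]
and $\int_\Theta\|F_\omega^{(j)}\|_{L_2(\R)}^2d\omega\leq C\Lambda^{2j+d-1}$ by Plancherel's theorem. Expanding $F_\omega$ about $t=-1$, we obtain on $\B$
\begin{equation}\label{peano}
u(x)=P(x)+\int_{\Theta\times[-1,1]}G(\omega,t)\sigma_k(\omega\cdot x-t)\,d\omega dt,\qquad\|G\|_{L_2}\leq C\Lambda^\alpha.
\end{equation}
Here $G(\omega,t)=F_\omega^{(k+1)}(t)/k!$, and $P$ is a polynomial of degree at most $k$, so that $P$ agrees almost everywhere with a network of bounded width. The coefficients of $P$ are bounded by $C\sum_{j\leq k}\int_\Theta|F_\omega^{(j)}(-1)|d\omega\leq C\theta^{1/2}\Lambda^\alpha$. Since also $\|G\|_{L_1}\leq C\theta^{1/2}\Lambda^\alpha$, the bound on the variation norm follows.

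Suppose first that $n\leq M$. Let $w$ be the centered cardinal B-spline of degree $k$. It is a combination of $k+2$ translates of $\sigma_k$, and $\hat w\geq c$ on $[-1,1]$. Dividing Fourier transforms, we can write
\[
F_\omega=G_1(\omega,\cdot)*w(\Lambda\,\cdot),\qquad\|G_1\|_{L_2(\Theta\times\R)}\leq C\Lambda^{(d+1)/2}.
\]
Thus $u=\int G_1(z)w_z\,dz$ with $w_z(x)=w(\Lambda(\omega\cdot x-t))$, and only $|t|\leq k+2$ contributes on $\B$. Lemma \ref{sampling} with $r=1/\Lambda$ gives the claim.

Suppose now that $n>M$, and put $r=(\theta/n)^{1/d}$. Then $r\leq1/\Lambda\leq\theta$, and $nr=\theta r^{1-d}\geq1$. We use interpolation in the parameter space, following Siegel and Xu \cite{siegelxu}. Cover $\Theta\times[-1,1]$ by $C\theta r^{-d}=Cn$ balls of radius $r$ in $\R^{d+1}$, and assign each point to one ball containing it. In each ball, take a scaled copy $\{z_i\}$ of a fixed unisolvent set for polynomials of degree at most $k$, with Lagrange basis $\{l_i\}$. Writing $\sigma_z(x)=\sigma_k(\omega\cdot x-t)$, set
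\[
w_z=r^{-k}\Big(\sigma_z-\sum_il_i(z)\sigma_{z_i}\Big).
\]

Fix $x\in\B$. If $\omega\cdot x-t$ has no zero in the ball, then $z\mapsto\sigma_z(x)$ is a polynomial of degree at most $k$ there, and $w_z(x)=0$. Otherwise $|\omega\cdot x-t|\leq Cr$ throughout the ball, and $|w_z(x)|\leq C$. So the family $w_z$ satisfies the hypotheses of Lemma \ref{sampling}. By \eqref{peano}, $u$ differs from $r^k\int G(z)w_z\,dz$ by a network of width $Cn$. Lemma \ref{sampling} therefore gives the error
\[
C\log n\,\Lambda^\alpha r^k(\theta r/n)^{1/2}=C\log n\,(\Lambda r)^\alpha=C\log n\,(M/n)^{\alpha/d}.\qedhere
\]
\end{proof}

We next replace the condition on the spectrum by bounds on derivatives. Multi-indices are written as $\beta=(\beta',\beta_d)$.

\begin{lemma}\label{anisotropic}
Let $0<\delta\leq h\leq1$, $M=\delta^{1-d}h^{-1}$ and $B=\lceil\alpha\rceil+d$. Let $u$ be real, with $\|\partial^\beta u\|_{L_2(\R^d)}\leq\delta^{-|\beta'|}h^{-\beta_d}$ for $|\beta|\leq B$. Then $\|u\|_{\Kone(\B)}\leq Ch^{-1/2}\delta^{-k-d/2}$. Moreover, for each $n\geq\max\{2,1/\delta\}$ there is a network $g$ of width at most $Cn\log^2n$ with
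\begin{equation}
\|u-g\|_{L_\infty(\B)}\leq C\log^2n\;\Phi(M/n).
\end{equation}
\end{lemma}

\begin{proof}
Let $|\xi|_*=\max\{\delta|\xi|,h|\xi_d|\}$. Write $u=\sum_{i\geq0}u_i$, where $\hat u_0$ is the restriction of $\hat u$ to $\{|\xi|_*\leq1\}$, and $\hat u_i$ for $i\geq1$ is its restriction to $\{2^{i-1}<|\xi|_*\leq2^i\}$. The hypothesis gives $\|u_i\|_{L_2}\leq C2^{-iB}$.

Split $u_i$ further, in the same way, according to the size of $|\xi|$. We use the radii $\Lambda_l=2^{i+l}/h$ for $0\leq l\leq\lceil\log_2(h/\delta)\rceil$. The $l$-th part satisfies the spectral condition of Lemma \ref{band} with $\Lambda=\Lambda_l$ and $\theta=\theta_l=\min\{1,2^{1-l}\}$. These parameters obey
\[
\Lambda_l\leq2^{i+1}/\delta,\qquad1\leq\theta_l\Lambda_l\leq2^{i+1}/h,\qquad\theta_l\Lambda_l^d\leq C2^{id}M.
\]
Hence
\[
\|u\|_{\Kone(\B)}\leq C\sum_{i,l}2^{-iB}(2^i/h)^{1/2}\Lambda_l^{\alpha-1/2}\leq Ch^{-1/2}\delta^{1/2-\alpha},
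\]
which is the first claim.

For the second, apply Lemma \ref{band} to each of the $O(\log^2n)$ parts with $2^i\leq n$. Since $n\geq1/\delta$, the error for one part is at most $C\log n\,2^{i(1/2+\alpha-B)}\Phi(M/n)$. These errors sum to at most $C\log^2n\,\Phi(M/n)$.

We discard the terms with $2^i>n$. The spectrum of $u_i$ has measure at most $C2^{id}M$, so $\|u_i\|_{L_\infty}\leq CM^{1/2}2^{i(d/2-B)}$. The discarded terms therefore contribute at most $CM^{1/2}n^{-\alpha}\leq C\Phi(M/n)$.
\end{proof}

The decomposition itself uses one-sided anisotropic averages, a classical tool on H\"older domains \cite{bin,burenkov}. Each piece has a vertical scale $h$, a horizontal scale $\delta$, and a depth $\ell$ below the boundary.

\begin{lemma}\label{decomposition}
Let $\Omega_0$ be as in \eqref{subgraph}, let $\phi\in C_c^\infty(\R^d)$, and let $\|f\|_{W^s(L_q(\Omega_0))}\leq1$. There are smooth functions $u_{ij}$ on $\R^d$, $0\leq j\leq i$, supported in the support of $\phi$, such that $\phi f=\sum_{i}\sum_{j\leq i}u_{ij}$ almost everywhere in $\Omega_0$. With
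\begin{equation}\label{scales}
h=2^{-i},\qquad\ell=2^{-j},\qquad\delta=\min\{h,\ell^{1/\lambda}\},
\end{equation}
they satisfy, for every $\beta$ and $1\leq r\leq q$,
\begin{equation}\label{pieces}
\|\partial^\beta u_{ij}\|_{L_r(\R^d)}\leq C_\beta\,h^s\ell^{1/r-1/q}\,\delta^{-|\beta'|}h^{-\beta_d}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta(x)=\varphi(x')-x_d$, and fix $c_0>0$ with $2Hc_0^\lambda+c_0\leq1/4$. Let $\varrho_j$ be an anisotropic dilate of a fixed mollifier, supported in $\{|y'|\leq c_0\ell^{1/\lambda},~|y_d|\leq c_0\ell\}$. Translation by such a vector $y$ changes $\Delta$ by at most $\ell/4$. Define
\[
\chi_j^+=\mathbf{1}_{\{\Delta>\ell\}}*\varrho_j,\qquad\chi_j^-=\mathbf{1}_{\{-\ell/4<\Delta\leq\ell\}}*\varrho_j,\qquad\chi_j=\chi_j^+-\chi_{j-1}^+,
\]
with $\chi_{-1}^+=0$. Then $\chi_j^++\chi_j^-=1$ on $\Omega_0$. The function $\chi_j^-$ is supported in $\{-\ell/2\leq\Delta\leq5\ell/4\}$. The function $\chi_j$ is supported in $\{\Delta\geq3\ell/4\}$, and also in $\{\Delta\leq5\ell/2\}$ if $j\geq1$. The derivatives $\partial^\beta$ of these cutoffs are bounded by $C\ell^{-|\beta'|/\lambda-\beta_d}\leq C\delta^{-|\beta'|}h^{-\beta_d}$.

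Choose $\kappa\in C_c^\infty(\{|y'|<c_0,~-3<y_d<-2\})$ such that $\int\kappa P=P(0)$ for all polynomials $P$ of degree less than $s$. Extend $f$ by zero, and set
\[
S_{ij}f(x)=\int f(x'+\delta y',x_d+hy_d)\kappa(y)dy.
\]
With the convention $S_{-1,-1}=0$, define
\[
u_{ij}=\phi\,\chi_j\,(S_{ij}-S_{i-1,j})f\quad(j<i),\qquad u_{ii}=\phi\,(\chi_i+\chi_i^-)(S_{ii}-S_{i-1,i-1})f.
\]
On $\Omega_0$ we have $\chi_i+\chi_i^-=\chi_{i-1}^-$ for $i\geq1$. The sum therefore telescopes there:
\[
\sum_{i\leq I}\sum_{j\leq i}u_{ij}=\phi\Big(\sum_{j\leq I}\chi_jS_{Ij}f+\chi_I^-S_{II}f\Big).
\]
For fixed $x\in\Omega_0$ and large $I$, the right-hand side equals $\phi(x)\int f(x+2^{-I}y)\kappa(y)dy$. This tends to $\phi(x)f(x)$ at every Lebesgue point of $f$.

The bound \eqref{pieces} is clear for $u_{00}$, so let $i\geq1$. The difference of averages in $u_{ij}$ has the form $\int f(x+y)\kappa_{ij}(y)dy$. The kernel $\kappa_{ij}$ is supported in the cylinder
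\[
Q=\{|y'|\leq2^{1/\lambda}c_0\delta,~-6h\leq y_d\leq-2h\},
\]
and $|\partial^\beta\kappa_{ij}|\leq C|Q|^{-1}\delta^{-|\beta'|}h^{-\beta_d}$. This kernel and all its derivatives annihilate polynomials of degree less than $s$.

For $y\in Q$ we have $\Delta(x+y)\geq\Delta(x)-\ell/4+2h$. Thus $x+Q\subset\Omega_0$ whenever $x$ lies in the support of the cutoff in $u_{ij}$; when $j=i$ this uses $\ell=h$. We apply the $L_1$ Poincar\'e inequality of order $s$ on $x+Q$. After rescaling to a fixed cylinder, and using $\delta\leq h$, it gives
\[
\Big|\partial_x^\beta\int f(x+y)\kappa_{ij}(y)dy\Big|\leq Ch^s\delta^{-|\beta'|}h^{-\beta_d}\,\frac1{|Q|}\int_{x+Q}|\nabla^sf|\mathbf{1}_{\Omega_0}.
\]
The average on the right has $L_q(\R^d)$ norm at most $C$. Leibniz's rule now proves \eqref{pieces} for $r=q$. The support of $u_{ij}$ has measure at most $C\ell$, so H\"older's inequality gives the other values of $r$.
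\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
After a dilation we may assume that $\Omega\subset\B$. Cover $\overline\Omega$ by finitely many open sets $U$ in each of which, after a rotation, $\Omega\cap U=\Omega_0\cap U$ with $\Omega_0$ as in \eqref{subgraph}. For the interior we take $U=\Omega$ and let $\Omega_0$ be a half-space containing $\B$.

By a partition of unity, it suffices to treat a function $f$ of norm at most one which vanishes outside a compact subset of one such $U$. Extend $f$ by zero from $\Omega_0\cap U$ to $\Omega_0$, and apply Lemma \ref{decomposition} with a function $\phi\in C_c^\infty(U)$ equal to $1$ on this compact set. Then
\begin{equation}\label{expansion}
f=\sum_{i\geq0}\sum_{j\leq i}u_{ij}\quad\text{almost everywhere in }\Omega.
\end{equation}

Consider one piece, with the scales \eqref{scales}, and put $M=\delta^{1-d}h^{-1}$. We claim that
\begin{equation}\label{balance}
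h^s\ell^{1/r-1/q}\big(M\ell^{1-2/r}\big)^\rho\leq1\qquad\text{for }r=2\text{ and }r=p.
\end{equation}
If $h\leq\ell^{1/\lambda}$, then $M=h^{-d}$, and \eqref{balance} follows from $\rho\leq s/d$ and $2\leq r\leq q$. In the remaining range $\ell^{1/\lambda}\leq h\leq\ell$ we have $M=\ell^{-m}h^{-1}$. For fixed $\ell$, the left-hand side is then a multiple of a power of $h$, so we need only check the other endpoint $h=\ell$. There it equals $\ell^{(m+2/r)(\rho_r-\rho)}\leq1$. This proves \eqref{balance}.

Let $n_0=M\ell^{1-2/p}$. Since $\ell\geq h$, we have $1/\delta\leq n_0\leq M$. If $n<n_0$, we discard the piece. By \eqref{pieces} and \eqref{balance} with $r=p$, this costs at most $Cn_0^{-\rho}\leq Cn^{-\rho}$ in $L_p$.

If $n\geq n_0$, we use \eqref{pieces} with $r=2$ and Lemma \ref{anisotropic}. They give a network of width $Cn\log^2n$ whose uniform error is at most $Ce(n)\log^2n$, where
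\[
e(t)=h^s\ell^{1/2-1/q}\,\Phi(M/t).
\]
The two cases of \eqref{balance} say exactly that $t^\rho e(t)\leq1$ at $t=n_0$ and at $t=M$. Between these points, $t^\rho e(t)$ is a multiple of a power of $t$. For $t\geq M$ it is non-increasing, because $\rho\leq s/d\leq\alpha/d$. Hence $e(n)\leq n^{-\rho}$.

We treat the $O(\log^2n)$ pieces with $2^i\leq n$ in this way. The other pieces have total $L_p$ norm at most $C\sum_{2^i>n}(i+1)2^{-is}\leq Cn^{-s}\log n$, and we discard them. The result is a network of width at most $Cn\log^4n$ whose error in $L_p(\Omega)$ is at most $Cn^{-\rho}\log^4n$. Expressing this error in terms of the width proves the theorem.
\end{proof}

\section{Embeddings into ReLU$^k$ Variation Spaces on H\"older Domains}\label{embedding-section}
The constructions of the last two sections also identify the critical smoothness for the embedding into $\Kone(\Omega)$.

\begin{proof}[Proof of Theorem \ref{embedding}]
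Throughout, $q=2$. Suppose first that $s>s_\lambda$. We make the same reductions as in the proof of Theorem \ref{upper}, and use the expansion \eqref{expansion}. The scales \eqref{scales} satisfy $\delta\geq h^{1/\lambda}$. So \eqref{pieces} and Lemma \ref{anisotropic} give
\[
\|u_{ij}\|_{\Kone(\Omega)}\leq Ch^{s-1/2}\delta^{-k-d/2}\leq C2^{-i(s-s_\lambda)}.
\]
These bounds are summable over $0\leq j\leq i$, which proves the embedding.

Now suppose that $s<s_\lambda$, and return to the notation of Section \ref{lower-section}. The functions $\Psi_j$ satisfy $|\Psi_j|\lessapprox\delta^{k+1}$, and they are supported in the disjoint boxes $(v_j+(0,L\delta)^{d-1})\times(0,h)$. By the definition of $X$ in \eqref{affine}, we have at every $(a,b)$
\[
\max_j|X\Psi_j|\lessapprox\delta^{k+1}\delta^{d-2}h,\qquad\sum_j|X\Psi_j|\lessapprox\delta^{k+1}h.
\]
It follows that $\big(\sum_j|\omega_1\Rad\Psi_j(\omega,t)|^2\big)^{1/2}\lessapprox\delta^{k+d/2}h$ for every hyperplane.

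Let $\Psi=\sum_j\varepsilon_j\Psi_j$ with independent random signs. For every choice of signs, $\omega_1\Rad\Psi$ is supported in a fixed compact set and has Lipschitz constant at most $h^{-C}$. Apply Hoeffding's inequality on a net whose mesh is a sufficiently high power of $h$. We obtain signs for which
\[
\sup_{\omega,t}|\omega_1\Rad\Psi(\omega,t)|\lessapprox\delta^{k+d/2}h.
\]

The function $\psi=\sum_j\varepsilon_j\psi_j$ is supported in $\Omega_\lambda$. By \eqref{pairing}, it satisfies $|\langle f,\psi\rangle|\lessapprox\delta^{k+d/2}h\,\|f\|_{\Kone(\Omega_\lambda)}$ for all $f\in\Kone(\Omega_\lambda)$. Define $f_\nu$ by \eqref{target} with the same signs. Then \eqref{basic} gives $\langle f_\nu,\psi\rangle\gtrapprox h^{s+1/2}$, and so
\[
\|f_\nu\|_{\Kone(\Omega_\lambda)}\gtrapprox h^{s-1/2}\delta^{-k-d/2}=h^{s-s_\lambda}.
\]
These norms tend to infinity with $\nu$, whereas $\|f_\nu\|_{W^s(L_2(\Omega_\lambda))}\leq C$. By the closed graph theorem, $W^s(L_2(\Omega_\lambda))$ is not contained in $\Kone(\Omega_\lambda)$.
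\end{proof}

\section{Conclusion}\label{conclusion-section}
For $2\leq p\leq q\leq\infty$ and integer $s\leq k+(d+1)/2$, we have shown that the best rate which shallow ReLU$^k$ networks attain on all $C^{0,\lambda}$ domains is $n^{-\rho}$, up to logarithmic factors, with $\rho$ given by \eqref{rho}. In the Hilbert space case, the rate $n^{-s/d}$ is lost on some $C^{0,\lambda}$ domain for every $\lambda<1$. This happens even in a range where linear methods retain that rate.

Several questions remain. We have not determined the logarithmic factors, or settled the endpoint $s=s_\lambda$ in Theorem \ref{embedding}. The sharp exponents on H\"older domains for $p<2$ and for $p>q$ are not covered by our results. Finally, the theorems concern the worst domain in each H\"older class, and it would be interesting to find a geometric quantity which determines the exponent for an individual domain.

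\end{document}
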